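# When forecast-and-optimize does not spiral down: maximum entropy capacity control in convex networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the loop in which a firm fits a demand forecast to censored sales and then optimizes exactly against that forecast. The setting is any finite-stage convex system with independent demands in which sales can be refused. Airline networks with divisible capacity and lost-sales inventory networks are examples. If the forecast has no atoms, we prove that the loss relative to the optimal dynamic policy is at most $2V$ times the total variation distance between the predicted and the actual distribution of sales, where $V$ is the revenue scale. An atomless forecast that is confirmed by its own sales therefore yields an optimal policy, however wrong it is elsewhere. We then give a maximum entropy policy, with randomly rounded booking limits, whose regret over $T$ flights with $n$ stages is $O(nV\sqrt T\log^{3/2}(nT))$ for arbitrary demand distributions. For fixed $n\ge2$ this is optimal up to the logarithmic factor. The same bound holds for every forecast in an explicit confidence polytope, including the most pessimistic one. With indivisible seats the bound grows by two tickets per product and flight, whereas exact integer optimization can remain stuck at a loss of 21%.

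**Keywords:** Network revenue management, censored demand, spiral down, maximum entropy distributions, certainty equivalence, regret.

## 1. Introduction

Revenue management systems alternate between two modules. A forecaster estimates demand from past sales, and an optimizer sets booking limits as though the estimate were exact. The limits censor the next round of sales, so an error in the forecast can suppress the data that would correct it. Feedback of this kind is known as "spiral down" (Cooper et al., 2006).

Maglaras and Eren (2010) showed that the loop can be repaired in Littlewood's problem, which has one flight leg and two fares. They uncensor sales with a maximum entropy (**ME**) distribution, optimize myopically, and randomize between two adjacent protection levels. The computed levels converge to the optimal one. They left the revenue loss unquantified, and suggested that the approach should accommodate side information and extend to other settings.

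Their analysis rests on the fact that the optimal control is one fractile of one distribution. On a network, each booking limit depends on the remaining capacity of many legs and on the forecasts for many products. An error about one product can close a second, and the seats released may change what is observed about a third. We ask whether a myopic loop still reaches the optimal dynamic policy in such a system, how fast it does so, and which uncensoring methods it can use.

**Background on self-confirming forecasts:** Call a forecast *self-confirming* if the policy optimized against it produces exactly the distribution of sales that it predicts; the term comes from Fudenberg and Levine (1993). No amount of further data collected under that policy can refute such a forecast. In adaptive control, self-confirming models usually need not give optimal policies (Borkar and Varaiya, 1979; see also Keskin and Zeevi, 2018). This is why learning algorithms experiment or bias their estimates optimistically. The classical exception is the self-tuning regulator for linear systems (Åström and Wittenmark, 1973). We show that convex systems with independent censored demands are another exception, provided that the forecast has no atoms.

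**Proposed solution:** We consider $n$-stage systems with a convex feasible set, a concave revenue of scale $V$, independent demands, and the option to refuse sales. The optimizer solves its dynamic program exactly. The firm sees only sales, and is not told whether any customer was turned away. There are three main results.

1. *Predicting sales is enough* (Theorem 1). For any atomless forecast, the loss of the myopic policy is at most $2V$ times the total variation error of the forecast about that policy's own sales. Errors in the unobserved part of demand do not enter. The statement fails if atoms, dependent demands or indivisible seats are allowed.

2. *A myopic loop attains the optimal rate* (Theorem 2). We fit an ME histogram within a polytope of distributions compatible with past sales, and randomly round the booking limits to its grid. The regret is $O(nV\sqrt T\log^{3/2}(nT))$, with no assumption on the shape or support of demand. Any other point of the polytope may be used, even one chosen by an adversary. In particular, correct side information may be added freely.

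3. *Myopic Bayesian forecasting works without rounding* (Theorem 3). If each stage has $N$ candidate models with densities, one of which is correct, the regret is at most $V\sqrt{2nT\ln N}$. The models may vary arbitrarily from flight to flight.

The intuition for the first result is as follows. If some other policy were better, then by convexity a small step toward it would also be better. A small step changes sales only at the margin, where all that matters about a censored demand is that it exceeded the limit. An atomless forecast expects strictly more demand after every sell-out. If it also fits the sales, it cannot undervalue the step, and the optimizer would already have taken it.

The second result needs more, because an arbitrary demand distribution cannot be learned in total variation. We bound the loss by errors in distribution functions instead. Part of this bound is an average over the states that the *forecast* expects to visit. A change of measure transfers it to the states that are actually visited, where data accumulate.

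**Literature survey:** The closest papers are Maglaras and Eren (2010) and Huh et al. (2011). The latter proves convergence of a myopic Kaplan–Meier policy for the newsvendor. Both convergence results concern a single fractile and give no rate. We take from Maglaras and Eren the ME forecast with fractile constraints and side information, and their suggestion to relax noisy constraints. Our rounding generalizes their randomization. To our knowledge, no regret bound was previously available for a myopic uncensoring loop on a general network.

A second line of work adjusts controls directly by stochastic approximation (van Ryzin and McGill, 2000; Kunnumkal and Topaloglu, 2009; Huh and Rusmevichientong, 2009). It exploits the fact that censored sales determine a local derivative. Lemma 2 below applies that idea to the space of all dynamic policies. Dong et al. (2021) use a related principle in nonlinear bandits, where greedy play against a model trained to predict derivatives finds local maxima.

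The strongest guarantees that we know against optimal finite-horizon policies use optimism. Agarwal et al. (2024) treat monotone stochastic problems, which need not be convex. Under censoring they require discrete demand, and their bounds grow with the size of its support. For one leg with $C$ seats and $n$ fares they obtain $O(np_{\max}C^{5/2}\sqrt{T\log(CT)})$. For divisible seats our bound is linear in $C$, and it covers every network and every demand distribution. For indivisible seats it has an extra term linear in $T$, which theirs does not. Han et al. (2026) obtain near-optimal regret for single-item lost-sales inventory with an optimistically biased forecast; for that model their dependence on $n$ is better than ours.

Qin et al. (2026) study offline learning for the single-item model under coverage conditions. Mukherjee et al. (2026) connect a censored prediction loss to the performance of a learned policy for the newsvendor. Besbes and Muharremoglu (2013) show that for the newsvendor the need to experiment depends on whether demand is discrete or continuous. The role of atoms in our results is consistent with their finding.

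## 2. Capacity control in a convex network

We first describe a single flight with known demand distributions, and then the repeated problem. A "flight" may be any selling season, such as one departure day of an entire network.

### 2.1 The model: Full information benchmark

A flight has stages $j=1,\dots,n$. In stage $j$ the firm chooses a finite-dimensional control $a_j$, which may be absent, and a booking limit $b_j$. Demand $D_j\ge0$ then arrives, and $s_j=\min(D_j,b_j)$ is sold. The *plan* $z=(a,s)$ must lie in a known set $Z$ and earns a known revenue $r(z)$.

**Assumption 1 (convexity):** $Z$ is nonempty, compact and convex, and $0\le s_j\le c_j$ on $Z$ for constants $c_j>0$. The function $r$ is continuous and concave.

**Assumption 2 (sales can be refused):** There are constants $p_j\ge0$ such that, whenever $(a,s)\in Z$ and $0\le s'\le s$,
$$(a,s')\in Z\quad\text{and}\quad r(a,s')\ge r(a,s)-\sum_j p_j(s_j-s_j').$$

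**Assumption 3 (independence):** The demands $D_j$ are independent, with arbitrary distributions $F_j$ on $[0,\infty)$.

After adding a constant to $r$ if necessary, fix $V$ such that
$$0\le r\le V\qquad\text{and}\qquad p_jc_j\le V\ \text{ for all }j. \tag{1}$$

The main example is network capacity control with products that book in sequence (see Talluri and van Ryzin, 2004, for background). Here $Z=\{s\ge0:As\le C\}$ and $r=\sum_jp_js_j$, where $A$ is the leg-product incidence matrix and $C$ is the vector of capacities. We take $c_j$ to be the largest feasible sale of product $j$, and $V$ the largest feasible revenue. Fares may arrive in any order. A product sold in several booking periods is treated as several products.

The controls $a_j$ can represent seat allocations, orders, assembly or transshipments. The model thus also includes finite-horizon lost-sales inventory networks with lead times, bounded flows, linear costs and unlimited storage, provided that the firm may decline demand.

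A *forecast* $G=(G_1,\dots,G_n)$ is a product distribution for demand. It is *atomless* if no $G_j$ has an atom. Let $h$ denote the controls and sales before stage $j$. The dynamic program for $G$ is
$$W_{n+1}=r,\qquad W_j(h)=\max_{a_j}\int\max_{0\le s_j\le u}W_{j+1}(h,a_j,s_j)\,dG_j(u), \tag{2}$$
where both maxima range over choices that can be completed to a plan in $Z$. By Assumption 2 the feasible values of $s_j$ form an interval containing $0$. By backward induction, each $W_j$ is concave and upper semicontinuous (Appendix A). The inner maximum is therefore attained at $\min(u,b_j)$, where $b_j$ is any maximizer of $W_{j+1}(h,a_j,\cdot)$.

A *$G$-optimal policy* is any Borel choice of the maximizers $a_j$ and $b_j$. We write $J(G)=W_1$, and $R(\pi,F)$ for the expected revenue of a policy $\pi$ when demand has distribution $F$.

The benchmark $J(G)$ cannot be improved by observing uncensored demand. Let $(\mathcal F_j)$ be a filtration in which $D_j\sim G_j$ is $\mathcal F_j$-measurable and independent of $\mathcal F_{j-1}$. Call a random plan in $Z$ *non-anticipating* if $a_j$ is $\mathcal F_{j-1}$-measurable and $s_j$ is $\mathcal F_j$-measurable. If such a plan satisfies $s\le D$, then (2) makes $W_j$ a supermartingale along it. Hence
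$$\mathbf E\,r(z)\le J(G)\quad\text{for every non-anticipating plan with }s\le D. \tag{3}$$
A $G$-optimal policy attains equality.

### 2.2 The repeated problem with unknown demand distributions

The firm operates flights $t=1,\dots,T$, where $T\ge2$. Demand vectors are independent across flights and have a common unknown distribution $F$. The firm observes its own decisions and its sales. When a sale equals its limit, it learns only that demand was at least the limit. All decision rules are taken to be measurable.

**Problem formulation:** Let $z^t$ be the plan realized on flight $t$. We seek a forecasting rule for which myopic optimization has small regret,
$$\operatorname{Reg}(T)=T\,J(F)-\mathbf E\sum_{t=1}^T r(z^t).$$

## 3. Proposed policy based on Maximum Entropy distributions

Fix an integer $1\le K\le T$ and *lot sizes* $w_j\ge c_j/K$. The firm will offer whole lots. Define
$$X_j=\min\{\lfloor D_j/w_j\rfloor,K\},\qquad Y_j=w_j(X_j+1+U_j), \tag{4}$$
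where the $U_j$ are independent uniform variables on $(0,1)$ drawn by the firm. We call $Y_j$ the *nominal demand*. Its distribution is atomless and is determined by the probability vector $f_j=(f_{j0},\dots,f_{jK})$ of $X_j$.

Fix a stage and suppress the index $j$. When $m$ lots are offered, we say that lots $0,\dots,m-1$ are *open*. For each open lot $k$, the sale reveals whether $X=k$. For $0\le k<K$, let
$$N_k=\#\{\text{past flights with lot }k\text{ open}\},\qquad d_k=\#\{\text{past flights with lot }k\text{ open and }X=k\}.$$
Note that $N_k$ is nonincreasing in $k$. Put $\bar N_k=\max(N_k,1)$, and for an interval $I\subseteq\{0,\dots,K-1\}$ put
$$\sigma(I)=\Big(\sum_{k\in I}\frac{d_k+1}{\bar N_k^2}\Big)^{1/2},\qquad \beta=\ln(2nT^4).$$
A probability vector $g$ on $\{0,\dots,K\}$ is *admissible* if
$$\Big|\sum_{k\in I}\Big(g_k-\frac{d_k}{N_k}\Big)\Big|\le12\beta\,\sigma(I)\quad\text{for every interval }I\text{ on which all }N_k\ge1. \tag{5}$$

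Let $\mathcal S$ be a closed convex set of probability vectors known to contain $f$. It can encode bounds on moments or fractiles, or it can be the whole simplex. The ME forecast solves the concave program
$$\max_g\Big\{-\sum_kg_k\ln g_k\ :\ g\in\mathcal S,\ g\text{ satisfies (5)}\Big\}. \tag{6}$$

The ratio $d_k/N_k$ is a reduced-sample estimate in the sense of Kaplan and Meier (1958). Maglaras and Eren divide by the total number of flights instead, which is unsuitable when limits keep varying. For example, if demand is always $1$ and the product is closed on half of the flights and fully open on the others, their program assigns probability $1/2$ to demand $1$.

**Algorithm 1: Maximum entropy capacity control in a convex network**

1. Before each flight, solve (6) for every stage $j$ to obtain $g_j$. If (6) is infeasible, take any probability vector.

2. Let $G_j$ be the distribution of $Y_j$ in (4) when $X_j\sim g_j$. Compute a $G$-optimal policy $\pi$.

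3. In stage $j$, apply $\pi$ to the earlier controls and *nominal sales* to obtain $a_j$ and $b_j$. Implement $a_j$, draw $U_j$, and offer $w_jm_j$ units, where
$$m_j=\max\{0,\lceil b_j/w_j-1-U_j\rceil\}. \tag{7}$$

4. Observe the real sale $S_j=\min(D_j,w_jm_j)$. Record the nominal sale $s_j=w_j(\lfloor S_j/w_j\rfloor+1+U_j)$ if $S_j<w_jm_j$, and $s_j=b_j$ otherwise.

5. Repeat steps 3 and 4 through stage $n$, update the counts, and return to step 1.

In Littlewood's problem with unit lots and ample low-fare demand, write the nominal protection level as $L+1+q$, with $L\ge0$ an integer and $0<q\le1$. Then (7) offers the high fare $L+1$ seats with probability $q$, and $L$ seats otherwise. This is the randomization in equation (17) of Maglaras and Eren (2010). They motivate it heuristically; here it arises from exact optimization against an atomless forecast.

## 4. Regret analysis of the ME capacity control policy

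Section 4.1 states four lemmas. Section 4.2 bounds the loss on one flight for an arbitrary atomless forecast, and Section 4.3 sums the losses of Algorithm 1. Assumptions 1–3 are in force unless stated otherwise. The lemmas and propositions of this section are proved in Appendix B.

### 4.1 Preliminaries

The first lemma shows that Algorithm 1 runs $\pi$ exactly on the nominal demands, and that real sales track nominal sales.

**Lemma 1** *For any $b_j\in[0,c_j]$ we have $m_j\le K-1$ and $\{Y_j<b_j\}=\{X_j<m_j\}$. Moreover,*
$$\lfloor S_j/w_j\rfloor=\min(X_j,m_j),\qquad s_j=\min(Y_j,b_j),\qquad 0\le s_j-S_j\le2w_j.$$

The second lemma is the central use of convexity. It says that a competitor cannot beat a $G$-optimal policy even if it is given unlimited demand in every stage where that policy sells out.

**Lemma 2** *Let $G$ be atomless. Let $\hat D_j\sim G_j$ be $\mathcal F_j$-measurable and independent of $\mathcal F_{j-1}$, and let $b_j$ be the limits of a $G$-optimal policy run on $\hat D$. Every non-anticipating plan $z'=(a',s')$ in $Z$, whether or not $s'\le\hat D$, satisfies*
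$$\mathbf E\,r(z')\le J(G)+\sum_jp_j\,\mathbf E\big[(s'_j-\hat D_j)^+\,\mathbf 1\{\hat D_j<b_j\}\big].$$

For distributions on a finite set, let
$$\Delta(P,Q)=\sum_o\frac{(P(o)-Q(o))^2}{P(o)+Q(o)},\qquad 0/0=0.$$
The next lemma is a variant of known inequalities for the Hellinger distance (Jayram, 2009; Foster et al., 2021). We include a direct proof.

**Lemma 3** *Let $P$ and $Q$ be distributions of a finitely valued sequence $(O_1,\dots,O_n)$, generated by conditional distributions $P_j$ and $Q_j$ of $O_j$ given $O_1,\dots,O_{j-1}$. For every function $\varphi$ of the sequence with values in $[0,1]$,*
$$\mathbf E_Q\varphi\le3\,\mathbf E_P\varphi+4\,\mathbf E_P\sum_j\Delta(P_j,Q_j).$$

**Lemma 4** *Fix $t\le T$ and consider the counts before flight $t$, under any choice of earlier forecasts. With probability at least $1-1/T$, in every stage the true vector $f$ is admissible and $d_k\le2f_kN_k+8\beta$ for all $k<K$.*

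### 4.2 Analysis of a single flight

Let $P^\pi_F$ be the distribution of the sales vector when $\pi$ faces demand $F$. Write $\operatorname{TV}(P,Q)=\sup_E|P(E)-Q(E)|$.

**Theorem 1** *Under Assumptions 1–3, let $G$ be any atomless forecast and $\pi$ any $G$-optimal policy. Then*
$$J(F)-R(\pi,F)\le2V\operatorname{TV}(P^\pi_F,P^\pi_G).$$

**Proof:** Write $\tau=\operatorname{TV}(P^\pi_F,P^\pi_G)$. Under $\pi$, the control $a_j$ and the limit $b_j$ are functions of $s_1,\dots,s_{j-1}$. The revenue is thus a function of the sales vector with values in $[0,V]$, and
$$J(G)=R(\pi,G)\le R(\pi,F)+V\tau. \tag{8}$$

Define a Markov kernel $\Gamma$ that uncensors a sales vector $s$ into a demand vector $D'$ using the true distribution. If $s_j<b_j$, set $D'_j=s_j$. Otherwise draw $D'_j$ from $F_j$ conditioned on $[b_j,\infty)$, using fresh randomness; if that interval has $F_j$-probability zero, set $D'_j=b_j$.

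If the sales are generated by $F$, then $D'_j$ has distribution $F_j$ conditionally on all earlier sales and draws. Hence $P^\pi_F\Gamma=F$, and therefore $\operatorname{TV}(P^\pi_G\Gamma,F)\le\tau$.

Now generate the sales from $\hat D\sim G$, apply $\Gamma$, and let $z'$ be the plan of an $F$-optimal policy run on $D'$. Its revenue is a function of $D'$ with values in $[0,V]$ and mean $J(F)$ under $F$. Thus $\mathbf E\,r(z')\ge J(F)-V\tau$.

The plan $z'$ is non-anticipating for the filtration generated by the demands $\hat D_j$ and the fresh draws. On $\{\hat D_j<b_j\}$ we have $s'_j\le D'_j=\hat D_j$. Lemma 2 therefore gives $\mathbf E\,r(z')\le J(G)$. So $J(F)\le J(G)+V\tau$, and (8) completes the proof. $\square$

**Corollary 1** *Under Assumptions 1–3, every atomless self-confirming forecast yields an optimal policy. More generally, if any method produces atomless forecasts $G^t$ and the firm uses $G^t$-optimal policies $\pi^t$, then*
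$$\operatorname{Reg}(T)\le2V\sum_t\mathbf E\operatorname{TV}\big(P^{\pi^t}_F,P^{\pi^t}_{G^t}\big).$$

To see the role of the hypotheses, consider the *unit Littlewood problem*: one leg of capacity $1$, a low fare $1/2$ followed by a high fare $1$, and $c_1=c_2=V=1$. Let the high-fare demand $D_2$ be uniform on $[0,1]$.

- *Atoms.* Suppose low-fare demand is ample, so that it is optimal to protect $1/2$. For any $L<1/2$, forecasting the high-fare demand as $\min(D_2,L)$ leads the firm to protect $L$. This forecast is self-confirming.

- *Dependence.* Suppose $D_1=1/2$ when $D_2>1/2$, and $D_1=1$ otherwise. The atomless forecast with $D_1$ uniform on $[1,2]$ and $D_2$ uniform on $[0,1]$ sets $b_1=1/2$ and is self-confirming. Yet $b_1=3/4$ earns $1/32$ more.

Section 5.2 shows that convexity is needed as well.

For the nonparametric rate we need a bound in terms of distribution functions. Let
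$$\rho_j(b)=\sup_{0\le u\le b}|F_j(u)-G_j(u)|,$$
and let $\mathbf E_F$ and $\mathbf E_G$ denote expectations when $\pi$ faces $F$ and $G$, respectively.

**Proposition 1** *Under the hypotheses of Theorem 1,*
$$J(F)-R(\pi,F)\le2V\,\mathbf E_G\min\Big\{1,\sum_j\rho_j(b_j)\Big\}+V\,\mathbf E_F\sum_j\rho_j(b_j).$$

### 4.3 Proof of the regret bound

**Theorem 2** *There is a universal constant $c_0$ such that, under Assumptions 1–3, Algorithm 1 satisfies*
$$\operatorname{Reg}(T)\le2T\sum_jp_jw_j+c_0\,nV\big(\beta^{3/2}\sqrt T+\beta^3K\big). \tag{9}$$
*In particular, with $K=\lceil\sqrt T/\beta^{3/2}\rceil$ and $w_j=c_j/K$,*
$$\operatorname{Reg}(T)=O\big(nV\sqrt T\,\log^{3/2}(nT)\big). \tag{10}$$
*Both bounds remain true if step 1 is replaced by any rule, based on past flights, that returns an admissible vector whenever one exists.*

**Proof:** We use only one property of step 1: $g_j$ is admissible whenever $f_j$ is. Program (6) has this property because $f_j\in\mathcal S$.

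*Step 1: Reduction to nominal demand.* Let $\tilde F$ be the true distribution of $(Y_1,\dots,Y_n)$. By (4), $Y_j\ge\min(D_j,c_j)$. An $F$-optimal policy run on $D$ therefore sells at most $Y$, and (3) gives $J(F)\le J(\tilde F)$.

By Lemma 1, the nominal plan on flight $t$ is the plan of $\pi^t$ run on $Y$. By Lemma 1 and Assumption 2, the real plan is feasible and earns at most $2\sum_jp_jw_j$ less. Hence
$$\operatorname{Reg}(T)\le2T\sum_jp_jw_j+\mathbf E\sum_t\ell_t,\qquad \ell_t:=J(\tilde F)-R(\pi^t,\tilde F)\le V. \tag{11}$$

*Step 2: The loss is controlled by errors on open lots.* Condition on the flights before $t$. Define
$$e_j(m)=\max_{i\le m}\Big|\sum_{k<i}(f_{jk}-g_{jk})\Big|,\qquad \chi_j(m)=\sum_{k<m}\frac{(f_{jk}-g_{jk})^2}{f_{jk}+g_{jk}}.$$
We apply Proposition 1 with $\tilde F$ in place of $F$.

Write $m_j(u,U_j)$ for the right side of (7) at $b_j=u$. By Lemma 1, for $u\le c_j$,
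$$\tilde F_j(u)-G_j(u)=\mathbf E_{U_j}\sum_{k<m_j(u,U_j)}(f_{jk}-g_{jk}).$$
The function $m_j(u,U_j)$ is nondecreasing in $u$, and $U_j$ is independent of $b_j$. It follows that
$$\mathbf E_{\tilde F}\,\rho_j(b_j)\le\mathbf E_{\tilde F}\,e_j(m_j). \tag{12}$$

Next, condition also on $(U_1,\dots,U_n)$, and let $O_j=\min(X_j,m_j)$. Both $b_j$ and $m_j$ are functions of $O_1,\dots,O_{j-1}$. Let $P_j$ and $Q_j$ be the conditional distributions of $O_j$ when $X_j\sim f_j$ and $X_j\sim g_j$.

The outcomes $k<m_j$ contribute $\chi_j(m_j)$ to $\Delta(P_j,Q_j)$. The outcome $m_j$ contributes at most $e_j(m_j)$, because $(x-y)^2/(x+y)\le|x-y|$ for $x,y\ge0$. Apply Lemma 3 to $\varphi=\min\{1,\sum_j\rho_j(b_j)\}$ and average over the $U_j$:
$$\mathbf E_G\,\varphi\le3\,\mathbf E_{\tilde F}\sum_j\rho_j(b_j)+4\,\mathbf E_{\tilde F}\sum_j\big(e_j(m_j)+\chi_j(m_j)\big).$$
Together with Proposition 1 and (12), this yields
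$$\ell_t\le V\,\mathbf E_{\tilde F}\sum_j\big(15\,e_j(m_j)+8\,\chi_j(m_j)\big). \tag{13}$$
The expectation in (13) is over the numbers of lots actually offered on flight $t$.

*Step 3: The errors are controlled by the counts.* Let $\mathcal E_t$ be the event of Lemma 4, which is determined by the flights before $t$. Work on $\mathcal E_t$, fix a stage, and suppress $j$. Since $f$ and $g$ are both admissible, every interval $I\subseteq\{0,\dots,K-1\}$ satisfies
$$\Big|\sum_{k\in I}(f_k-g_k)\Big|\le24\beta\,\sigma(I).$$
(If $I$ contains a lot that has never been open, this holds because $\sigma(I)\ge1$.) Lemma 4 also gives $(d_k+1)/\bar N_k^2\le2f_k/\bar N_k+9\beta/\bar N_k^2$. Therefore
$$\Big|\sum_{k\in I}(f_k-g_k)\Big|\le24\beta\Big(2\sum_{k\in I}\frac{f_k}{\bar N_k}\Big)^{1/2}+72\beta^{3/2}\sum_{k\in I}\frac1{\bar N_k}. \tag{14}$$

Take $I=\{k\}$. One of the two terms on the right is at least $|f_k-g_k|/2$. If it is the first, then $(f_k-g_k)^2\le4608\beta^2f_k/\bar N_k$. If it is the second, then $|f_k-g_k|\le144\beta^{3/2}/\bar N_k$. In both cases
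$$\frac{(f_k-g_k)^2}{f_k+g_k}\le\frac{4608\beta^2}{\bar N_k}. \tag{15}$$

Let $m^t$ be the number of lots offered on flight $t$. With the counts taken before that flight, set
$$u_t=\sum_{k<m^t}\frac{f_k}{\bar N_k},\qquad v_t=\sum_{k<m^t}\frac1{\bar N_k}.$$
By (14) and (15), on $\mathcal E_t$,
$$15\,e(m^t)+8\,\chi(m^t)\le510\,\beta\sqrt{u_t}+38000\,\beta^2v_t. \tag{16}$$

*Step 4: Summation.* The count $N_k$ increases by one whenever $k<m^t$. On every sample path, therefore,
$$\sum_t\frac{\mathbf 1\{k<m^t\}}{\bar N_k}\le2+\ln T\le\beta.$$
Thus $\sum_tv_t\le K\beta$. Since $\sum_kf_k\le1$, we also have $\sum_tu_t\le\beta$, with no factor $K$, and so $\sum_t\sqrt{u_t}\le\sqrt{\beta T}$.

The events $\mathcal E_t^c$ contribute at most $V$ in total to $\mathbf E\sum_t\ell_t$. Summing (13) and (16) over stages and flights gives
$$\mathbf E\sum_t\ell_t\le V+nV\big(510\,\beta^{3/2}\sqrt T+38000\,\beta^3K\big).$$
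With (11), this proves (9).

For (10), the first term of (9) is at most $2nVT/K\le2nV\beta^{3/2}\sqrt T$. If $\sqrt T\ge\beta^{3/2}$, then $\beta^3K\le2\beta^{3/2}\sqrt T$. Otherwise $\operatorname{Reg}(T)\le VT\le V\beta^{3/2}\sqrt T$. $\square$

The entropy objective plays no part in the rate. The proof uses only that the forecast fits the data and spreads its mass evenly within each lot.

Up to logarithmic factors, all three terms of (9) are needed already for $n=2$. Part (a) below is the standard two-point bound for the newsvendor, included for completeness.

**Proposition 2** *Consider the unit Littlewood problem.*

*(a) Every learning policy, even one that observes uncensored demand, has $\operatorname{Reg}(T)\ge\sqrt T/24$ for some $F$.*

*(b) For every $K\le T$, with $w_j=1/K$, there are a distribution $F$ and a choice of admissible forecasts for which $\operatorname{Reg}(T)\ge\max\{T/(2K),\ \lfloor(K-1)/2\rfloor/4\}$.*

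Part (b) shows that a forecast can be too fine as well as too coarse. A pessimistic forecast may recover by only one lot per flight, so the lot size acts as a step size.

## 5. Extensions

### 5.1 Bayesian forecasts, covariates and changing demand

Suppose now that demands remain independent across stages and flights, but that their distribution $F^t$ depends on the flight. Regret is measured against $\sum_tJ(F^t)$.

For each stage $j$, the firm has a prior $\mu_j$ over a parameter $\theta$. Each $\theta$ specifies a demand density $\phi^t_{j,\theta}$ for every flight, for instance through a given sequence of covariates. After flight $t$, the posterior of stage $j$ is updated with the likelihood $\phi^t_{j,\theta}(s_j)$ if $s_j<b_j$, and $\int_{b_j}^\infty\phi^t_{j,\theta}$ otherwise. If the update is undefined, the posterior is left unchanged.

The *myopic Bayesian policy* takes $G^t_j$ to be the posterior average of $\phi^t_{j,\theta}$ and applies a $G^t$-optimal policy. It uses no lots and no randomization.

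**Theorem 3** *Let Assumptions 1–3 hold on each flight. For each $j$, let $B_j$ be a set of parameters such that $\mu_j(B_j)>0$ and $\operatorname{KL}(F^t_j\,\|\,\phi^t_{j,\theta})\le\delta$ for all $\theta\in B_j$ and all $t$. The myopic Bayesian policy satisfies*
$$\operatorname{Reg}(T)\le V\sqrt{2T\Big(\sum_j\ln\frac1{\mu_j(B_j)}+nT\delta\Big)}.$$
*In particular, if each prior is uniform on $N$ models, one of which is correct, then $\operatorname{Reg}(T)\le V\sqrt{2nT\ln N}$.*

**Proof:** We combine Theorem 1 with the standard information bound for Bayesian prediction (Barron, 1987). Keep the firm's policy fixed. Let $P$ be the true distribution of the entire sales history, and $P_\theta$ its distribution under $\theta=(\theta_1,\dots,\theta_n)$. Let $\bar P$ be the mixture of the $P_\theta$ under $\mu=\prod_j\mu_j$.

The likelihood factorizes over stages, so the posterior is a product measure. Under $\bar P$, the demand on flight $t$ given the past thus has distribution $G^t$, which is atomless. The chain rule gives
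$$\sum_t\mathbf E\operatorname{KL}\big(P^{\pi^t}_{F^t}\,\|\,P^{\pi^t}_{G^t}\big)=\operatorname{KL}(P\,\|\,\bar P).$$

Let $B=\prod_jB_j$, and let $\bar P_B$ be the mixture under $\mu(\cdot\mid B)$. Since $\bar P\ge\mu(B)\bar P_B$, convexity gives
$$\operatorname{KL}(P\,\|\,\bar P)\le\ln\frac1{\mu(B)}+\sup_{\theta\in B}\operatorname{KL}(P\,\|\,P_\theta)\le\sum_j\ln\frac1{\mu_j(B_j)}+nT\delta.$$
The last step holds because the sales history is a function of the $nT$ demands. In particular $P\ll\bar P$, so the updates are almost surely defined. Theorem 1, Pinsker's inequality and the Cauchy–Schwarz inequality now give $\operatorname{Reg}(T)\le2V\sqrt{T\operatorname{KL}(P\|\bar P)/2}$. $\square$

### 5.2 Indivisible seats

Consider network capacity control with integer capacities and demands, in which only whole tickets can be sold. Algorithm 1 still applies: it plans with divisible seats and offers whole lots.

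**Corollary 2** *Suppose demands are independent. With $K$ as in (10) and $w_j=\lceil c_j/K\rceil$, Algorithm 1 sells only whole tickets, and its regret against the optimal integer policy is at most*
$$O\big(nV\sqrt T\log^{3/2}(nT)\big)+2T\sum_jp_j.$$

**Proof:** The integer optimum is at most $J(F)$. Apply (9) with $w_j\le c_j/K+1$. $\square$

The long-run loss is at most two tickets per product and flight, whatever the capacities. One might expect to do better by solving the integer problem exactly. This can instead lose a fixed share of revenue, even if the firm is told whether any demand was turned away.

**Proposition 3** *For every even $C\ge2$ there is a three-leg network with $C$ seats per leg and deterministic demands, and a forecast, with the following properties. The integer-optimal booking limits for the forecast produce exactly the predicted sales and lost-sales indicators. The forecast has no atom at any of these limits. The policy loses the fraction $4/19$ of the optimal revenue.*

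**Proof:** Product 1 arrives first, uses all three legs, and pays $1.9$. Products 2, 3 and 4 use the three pairs of legs and pay $1$ each. All true demands equal $C$. Product 1 pays the most per seat used, so the optimal revenue is $1.9C$. The forecast is correct except that it puts $D_1=1$.

With $y$ seats left on each leg, the largest number of two-leg tickets that can be sold is $\lfloor3y/2\rfloor$. Accepting the single forecast request for product 1 earns $1.9+3C/2-2$, while rejecting it earns $3C/2$. The firm therefore sets the limits $(0,C/2,C/2,C/2)$. Under both the forecast and the truth, every demand strictly exceeds its limit. The revenue is $1.5C$. $\square$

## 6. Concluding remarks

In a convex system with independent demands and refusable sales, an atomless forecast needs to be right only about the sales of the policy it induces. This gives a single sufficient condition for an uncensoring method to avoid spiral down. It also shows that the usual separation of forecasting from optimization is compatible with the optimal rate of learning in $T$. The forecaster in (6) does not use the fares or the structure of the network.

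Several questions remain. We assume that (2) is solved exactly, which is computationally hard on large networks, and we make no claim for heuristic optimizers. The constants are not optimized, and we have not shown that the factor $n$ in (10) is necessary. Finally, buy-up and other forms of customer choice make demand depend on the limits, and lie outside our model. So does the spiral down caused by ignoring such choices, which is the main subject of Cooper et al. (2006).

## A. Standard results used in the proofs

**Measurable selection** (Bertsekas and Shreve, 1978, Proposition 7.33). Let $u(x,y)$ be upper semicontinuous on a compact subset of a Euclidean space. Then $\max_yu(x,y)$ is upper semicontinuous on the projection of that set, and the maximum is attained by a Borel function of $x$. In (2), the integral preserves upper semicontinuity by Fatou's lemma. Both integration and partial maximization over a convex set preserve concavity.

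**Divergences** (see Cover and Thomas, 1991). The Kullback–Leibler divergence $\operatorname{KL}(P\|Q)$ is convex in $Q$. For a random sequence it equals the sum of the $P$-expected divergences between the successive conditional distributions. Neither KL nor TV increases when the same Markov kernel is applied to both arguments. Pinsker's inequality states that $\operatorname{TV}\le\sqrt{\operatorname{KL}/2}$.

## B. Proofs

**Proof of Lemma 1:** Drop the index $j$. Since $b\le Kw$ and $0<U<1$, formula (7) gives $m\le K-1$ and $b-2w\le wm\le b$. Because $X$ is a nonnegative integer,
$$D<wm\iff X<m\iff X<b/w-1-U\iff Y<b.$$
On this event $S=D$ and $\lfloor S/w\rfloor=X$, so $s=Y\in[S,S+2w]$. Off this event $S=wm$ and $s=b\in[S,S+2w]$. $\square$

**Proof of Lemma 2:** Let $z=(a,s)$ be the plan of the $G$-optimal policy, so that $s_j=\min(\hat D_j,b_j)$. For $0<\eta<1$, let
$$(a^\eta,s^\eta)=(1-\eta)z+\eta z'\in Z.$$
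Replace each $s^\eta_j$ by $\min(s^\eta_j,\hat D_j)$. By Assumption 2 the result is a non-anticipating plan in $Z$, and its sales are at most $\hat D$. Inequality (3), concavity and Assumption 2 give
$$J(G)\ge(1-\eta)J(G)+\eta\,\mathbf E\,r(z')-\sum_jp_j\,\mathbf E(s^\eta_j-\hat D_j)^+.$$
Rearranging and dividing by $\eta$,
$$\mathbf E\,r(z')\le J(G)+\sum_jp_j\,\mathbf E\Big(s'_j-s_j-\frac{\hat D_j-s_j}{\eta}\Big)^+.$$

The $j$th integrand is at most $c_j$. If $\hat D_j\le b_j$, it equals $(s'_j-\hat D_j)^+$. If $\hat D_j>b_j$, it tends to $0$ as $\eta\downarrow0$. Finally, $\mathbf P(\hat D_j=b_j)=0$, because $b_j$ is independent of $\hat D_j$ and $G_j$ is atomless. Dominated convergence completes the proof. $\square$

**Proof of Lemma 3:** Let $\psi(L)=L/(1+L)$. For $L,x\ge0$,
$$\psi(Lx)-\psi(L)=\frac{L(x-1)}{(1+L)^2}-\frac{L^2(x-1)^2}{(1+L)^2(1+Lx)}\ \ge\ \frac{L(x-1)}{(1+L)^2}-\frac{(x-1)^2}{1+x},$$
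where the inequality uses $L^2(1+x)\le(1+L)^2(1+Lx)$.

Under $P$, put $x_j=Q_j(O_j)/P_j(O_j)$, $L_0=1$ and $L_j=L_{j-1}x_j$. Given $O_1,\dots,O_{j-1}$, the mean of $x_j-1$ is $-\sum_{o:P_j(o)=0}Q_j(o)$. This is minus the part of $\Delta(P_j,Q_j)$ that comes from outcomes with $P_j(o)=0$. The mean of $(x_j-1)^2/(1+x_j)$ is the remaining part. Since $L/(1+L)^2\le1$, summing over $j$ gives
$$\mathbf E_P\,\psi(L_n)\ge\frac12-\mathbf E_P\sum_j\Delta(P_j,Q_j).$$
On the other hand,
$$\mathbf E_P\,\psi(L_n)=\sum_o\frac{P(o)Q(o)}{P(o)+Q(o)}=\frac12-\frac{\Delta(P,Q)}4.$$
Thus $\Delta(P,Q)\le4\,\mathbf E_P\sum_j\Delta(P_j,Q_j)$.

By the Cauchy–Schwarz inequality and $\varphi^2\le\varphi$,
$$\mathbf E_Q\varphi-\mathbf E_P\varphi\le\sqrt{\Delta(P,Q)(\mathbf E_P\varphi+\mathbf E_Q\varphi)}\le\tfrac12\Delta(P,Q)+\tfrac12(\mathbf E_P\varphi+\mathbf E_Q\varphi).$$
Hence $\mathbf E_Q\varphi\le3\,\mathbf E_P\varphi+\Delta(P,Q)$. $\square$

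**Proof of Lemma 4:** Fix a stage and an interval $I$ of lots. Write $d(I)=\sum_{k\in I}d_k$ and $\nu(I)=\sum_{k\in I}f_kN_k$.

Each flight adds $\mathbf 1\{X\in I,\ X<m\}$ to $d(I)$. It adds to $\nu(I)$ the conditional mean of this indicator given the earlier flights and $m$. A Bernoulli variable $\xi$ with mean $q$ satisfies $\mathbf E(1+y)^\xi=1+yq\le e^{yq}$. For each fixed $y>-1$, therefore,
$$\mathbf E\exp\big\{d(I)\ln(1+y)-y\,\nu(I)\big\}\le1.$$
For $|y|\le1/2$ we have $\ln(1+y)\ge y-y^2$. By Markov's inequality,
$$y\,\big(d(I)-\nu(I)\big)\le\beta+y^2d(I)$$
except with probability at most $e^{-\beta}$.

Take a union bound over the $n$ stages, the at most $T^2$ intervals, and the values $y=\pm\min\{1/2,\sqrt{\beta/i}\}$ for $i=0,\dots,T-1$, where $i=0$ gives $y=\pm1/2$. The total failure probability is at most $2nT^3e^{-\beta}=1/T$. Outside the failure event, the choice $i=d(I)$ yields
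$$|d(I)-\nu(I)|\le2\sqrt{\beta\,d(I)}+2\beta\quad\text{for all intervals }I. \tag{17}$$
For $I=\{k\}$, the inequality $2\sqrt{\beta d_k}\le d_k/2+2\beta$ then gives $d_k\le2f_kN_k+8\beta$.

It remains to verify (5) for $g=f$. Let all $N_k\ge1$ on $I$, and split $I$ into the blocks $I_q=\{k\in I:2^q\le N_k<2^{q+1}\}$. These are intervals because $N_k$ is monotone, and at most $1+\log_2T\le\beta$ of them are nonempty.

On $I_q$ the weights $1/N_k$ are nondecreasing and at most $2^{-q}$. They are thus a nonnegative combination of indicators of subintervals of $I_q$, with coefficients summing to at most $2^{-q}$. By (17),
$$\Big|\sum_{k\in I_q}\frac{d_k-f_kN_k}{N_k}\Big|\le2^{-q}\Big(2\sqrt{\beta\,d(I_q)}+2\beta\Big)\le4\sqrt\beta\,\sigma(I_q)+2\beta\,2^{-q}.$$
Sum over the nonempty blocks. By the Cauchy–Schwarz inequality, $\sum_q\sigma(I_q)\le\sqrt\beta\,\sigma(I)$. If $q_0$ is the smallest index of a nonempty block and $k\in I_{q_0}$, then $\sum_q2^{-q}\le2^{1-q_0}\le4/N_k\le4\sigma(I)$. The total is at most $12\beta\,\sigma(I)$. $\square$

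**Proof of Proposition 1:** We bound $J(F)-J(G)$ and $J(G)-R(\pi,F)$ separately.

i) Let $\xi_1,\dots,\xi_n$ be independent uniform variables, and let them generate the filtration. Using quantile functions, set $\hat D_j=G_j^{-1}(\xi_j)$ and $D_j=F_j^{-1}(\xi_j)$. Run $\pi$ on $\hat D$, with limits $b_j$, and abbreviate $\rho_j=\rho_j(b_j)$. This quantity is $\mathcal F_{j-1}$-measurable.

Run an $F$-optimal policy on $D$, and call its plan $(a^*,s^*)$. Since $s^*_j\le\min(D_j,c_j)$,
$$\begin{aligned}
\mathbf E\big[(s^*_j-\hat D_j)^+\mathbf 1\{\hat D_j<b_j\}\mid\mathcal F_{j-1}\big]
&\le\int_0^{c_j}\mathbf P\big(\hat D_j\le\min(u,b_j),\ D_j>u\mid\mathcal F_{j-1}\big)\,du\\
&=\int_0^{c_j}\big(G_j(\min(u,b_j))-F_j(u)\big)^+du\ \le\ c_j\rho_j.
\end{aligned}$$
The last step uses $F_j(u)\ge F_j(\min(u,b_j))$.

Let $z'=(a^*,s')$, where $s'_j=s^*_j\,\mathbf 1\{\rho_1+\dots+\rho_j\le1\}$. This is a non-anticipating plan in $Z$, and it equals $(a^*,s^*)$ unless $\sum_j\rho_j>1$. Lemma 2 and (1) give
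$$J(F)-V\,\mathbf P\Big(\sum_j\rho_j>1\Big)\le\mathbf E\,r(z')\le J(G)+V\,\mathbf E\sum_j\rho_j\,\mathbf 1\{\rho_1+\dots+\rho_j\le1\}.$$
Both $\mathbf 1\{\sum_j\rho_j>1\}$ and the last sum are at most $\min\{1,\sum_j\rho_j\}$. Hence
$$J(F)-J(G)\le2V\,\mathbf E_G\min\Big\{1,\sum_j\rho_j(b_j)\Big\}.$$

ii) Now run $\pi$ on demand $F$, and let $W_j$ be the value functions (2) for $G$. Given the history $h_j$ before stage $j$, put
$$\omega(u)=W_{j+1}\big(h_j,a_j,\min(u,b_j)\big).$$
This function is nondecreasing, since $b_j$ maximizes a concave function. It is also $p_j$-Lipschitz. Indeed, after a smaller sale the firm can continue as it would after a larger one, and by Assumption 2 it loses at most $p_j$ per unit. Integrating by parts,
$$W_j(h_j)-\mathbf E_F[W_{j+1}(h_{j+1})\mid h_j]=\int\omega\,dG_j-\int\omega\,dF_j=\int_0^{b_j}\omega'(u)\big(F_j(u)-G_j(u)\big)\,du\le p_jc_j\,\rho_j(b_j).$$
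Summing over $j$ gives $J(G)-R(\pi,F)\le V\,\mathbf E_F\sum_j\rho_j(b_j)$. $\square$

**Proof of Proposition 2:** (a) Let $D_1=1$. Let $D_2$ be Bernoulli with mean $1/2+\delta$ or $1/2-\delta$, where $\delta=1/(6\sqrt T)$. Leaving capacity $L$ for the high fare loses at least $\delta(1-L)$ in the first case and at least $\delta L$ in the second.

The KL divergence between the two cases is at most $16\delta^2$ per flight. By Pinsker's inequality, the two histories are within total variation $\sqrt{8T\delta^2}<1/2$. The two expected losses therefore sum to at least $\delta/2$ on each flight, and one of the two regrets is at least $T\delta/4=\sqrt T/24$.

(b) Let $D_1=D_2=1$, so that $J(F)=1$, $X_1=X_2=K$, and all counts $d_k$ stay at zero. Since $S_2\le(K-1)/K$ and $S_1\le1-S_2$, every flight loses at least $1/(2K)$.

Use the true vector for the low fare. For the high fare, put all mass on the first lot $k_t$ that has not been open before flight $t$. Both vectors are admissible. The forecast of nominal high-fare demand is then uniform on $[(k_t+1)/K,(k_t+2)/K]$, so the nominal protection level is $y_t=\min\{1,(k_t+3/2)/K\}$.

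By (7), at most $k_t+1$ lots are offered at the high fare. Hence $k_{t+1}\le k_t+1$, and $k_t\le t-1$. The revenue on flight $t$ is at most $(1+y_t)/2$, which is at most $3/4$ whenever $t\le(K-1)/2$. $\square$
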